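# Constants of Motion Without Order: Gradient Descent Can Scramble All of Its Orbits at Every Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Piliouras and Wang constructed a full set of invariant functions for small-step gradient descent on an open dense set, and noted that this does not decide whether its scrambled sets are null. We determine how large these sets can be. Fix a smooth convex body $K\subset\mathbb R^d$, $d\ge2$, and consider the smooth losses that vanish on $K$ and have positive derivative along its outward normal rays. For a Baire-generic such loss, at all step sizes simultaneously, any $k$ disjoint orbits that approach $K$ from outside have the whole of $(\partial K)^k$ as their joint limit set. Consequently there are coercive $L$-smooth losses, all of whose critical points are global minimizers, for which the following holds at every step size below $1/L$. Smooth constants of motion classify the non-stationary orbits, and two non-critical points form a Li–Yorke pair exactly when their constants of motion differ. In particular, every non-critical point has a scrambled neighborhood.

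## 1 Introduction

Chaos in optimization is usually attributed to a step size that is too large. If the Hessian of a coercive loss $f$ is bounded by $L$ and $\eta<1/L$, the map $T(x)=x-\eta\nabla f(x)$ has many marks of an orderly system. It is a diffeomorphism, it decreases $f$, and all its periodic points are fixed.

Piliouras and Wang [16] added conservation laws to this list. They construct $d$ independent invariant functions from a *fundamental set*, which is a set containing exactly one point of each non-stationary orbit. They also argue that a continuous invariant confines each scrambled set to one of its level sets. Their invariants for gradient descent, however, are continuous only on an open dense set. As they point out after their Theorem 5.4, it therefore does not follow that scrambled sets have measure zero.

Fundamental sets bear on this issue in a second way. Since $\nabla f\to0$ along orbits, two points of the same orbit are asymptotic. A scrambled set thus meets each orbit at most once, and so its non-critical points lie in a fundamental set. This bound looks very crude, and it leads to our question:

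*Can an entire fundamental set of gradient descent be scrambled, and can this persist however small the step size is?*

**Our results and contributions.** The answer to both parts is yes in every dimension $d\ge2$, and the behavior is generic in a natural class of losses.

1. For a generic loss in this class, any finitely many disjoint orbits that approach the minimizers from outside come arbitrarily close, simultaneously, to any prescribed points on the boundary of the set of minimizers. There are no exceptional step sizes and no exceptional tuples (Theorem 3.2).
2. For coercive losses of this kind and $\eta<1/L$, the maximal scrambled sets of non-critical points are exactly the fundamental sets. This happens although smooth invariant functions of full rank separate all non-stationary orbits (Theorem 3.4).

### 1.1 Related Work

**Chaos in first-order methods.** Chaotic behavior has been established for multiplicative weights in congestion games [14], and for gradient descent on multiscale losses [12], quadratic regression [6] and quartic models [9]. These results concern step sizes at which the objective no longer decreases monotonically. For a fixed smooth loss and a bounded region, their mechanisms disappear as $\eta\to0$.

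**Non-convergence.** Descent trajectories of a smooth function can spiral towards a circle of critical points [7, 15, 1], while bounded trajectories of an analytic function converge [1]. Counterexamples for other methods appear in [4]. The spirals are the closest precursors of our work. They describe the limit set of one trajectory, whereas we control the joint limit set of every tuple at every step size. To our knowledge, no scrambled set of positive measure was known for gradient descent with $\eta<1/L$, even at a single step size.

**Size of scrambled sets.** Continuous interval maps can have scrambled sets of positive measure [11, 18], but sufficiently smooth multimodal maps with non-flat critical points cannot [5]. For general homeomorphisms the whole space can be scrambled [10]; see also [3].

**Techniques.** Fundamental sets and the invariant series used below come from Stebe [19] and from [16]. Our proof uses several classical tools: approximate Abel functions, Denjoy's distortion estimate, the error expansion of Euler's method [8], and a dimension count of the kind used in embedding theorems [17]. Performing a large motion and then undoing it is in the spirit of Anosov and Katok [2].

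## 2 Preliminaries

**Notation.** Smooth means $C^\infty$. We write $T=T_{f,\eta}=\mathrm{id}-\eta\nabla f$. Throughout, $d\ge2$ and $K\subset\mathbb R^d$ is a compact convex set with nonempty interior and smooth boundary $\Sigma$. Thus $\Sigma$ is connected. We put $\Omega=\mathbb R^d\setminus K$.

**Scrambled sets.** A pair $x,y$ is *scrambled*, or a Li–Yorke pair [13], if
$$\liminf_{n\to\infty}|T^nx-T^ny|=0<\limsup_{n\to\infty}|T^nx-T^ny|.$$
A set is scrambled if every pair of distinct points in it is scrambled.

**Normal coordinates.** Each $x\in\overline\Omega$ is uniquely $u+s\nu(u)$, where $u\in\Sigma$, $s=\operatorname{dist}(x,K)$, and $\nu$ is the outward unit normal. This identifies $\overline\Omega$ smoothly with $\Sigma\times[0,\infty)$, and $\nabla s=\nu$. Functions on $\Sigma$ are extended to be constant on normal rays. The formula
$$\langle d\beta,d\psi\rangle_s(u)=(\nabla\beta\cdot\nabla\psi)(u,s)$$
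defines a smooth family of metrics on $\Sigma$, with gradients $\operatorname{grad}_s$. The gradient flow of a function $g$ reads $\dot u=-\operatorname{grad}_sg$, $\dot s=-\partial_sg$.

**The class of losses.** Let
$$\mathcal L=\{f\in C^\infty(\mathbb R^d):\ f=0\text{ on }K,\ \ \partial_sf>0\text{ on }\Omega\}.$$
The inequality says that $-\nabla f$ makes an acute angle with the direction to the nearest minimizer. Every smooth convex function with minimum $0$ attained exactly on $K$ belongs to $\mathcal L$. For $f\in\mathcal L$, the critical set is $K$, and all derivatives of $f$ vanish on $K$.

For $f_0\in\mathcal L$ and an open set $U\supset K$, let
$$\mathcal L(f_0,U)=\{f\in\mathcal L: f=f_0\text{ outside }U\},$$
with the topology of locally uniform convergence of all derivatives. This is a $G_\delta$ subset of a closed affine subspace of $C^\infty(\mathbb R^d)$, hence a Baire space. The choice $U=\mathbb R^d$ gives $\mathcal L$.

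## 3 Scrambled Sets of Gradient Descent

### 3.1 Independence of Orbits

**Definition 3.1.** A tuple $(x^1,\dots,x^k)$ is *free* for $(f,\eta)$ if its $k$ forward orbits are pairwise disjoint, stay in $\Omega$, and satisfy $s(T^nx^l)\to0$. A loss $f\in\mathcal L$ is *totally scrambling* if, for every $\eta>0$, every $k\ge1$ and every free $k$-tuple, the set of limit points of
$$(T^nx^1,\dots,T^nx^k),\qquad n\to\infty,$$
equals $\Sigma^k$.

**Theorem 3.2.** *For every $f_0\in\mathcal L$ and every open $U\supset K$, the totally scrambling losses form a residual subset of $\mathcal L(f_0,U)$.*

The proof occupies Sections 4 and 5 and the appendix.

**Remark 3.3.** Let $K$ be the unit ball and $f_0=\theta(s)$, where $\theta(0)=\theta'(0)=0$ and $\theta''(s)=e^{-1/s}$. This loss is convex and coercive, with Hessian bounded by $1$. By Theorem 3.2, an arbitrarily $C^\infty$-small perturbation, supported arbitrarily close to the unit sphere, makes it totally scrambling. So the hypotheses of the next theorem can be met.

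### 3.2 Invariant Functions and Classification of Scrambled Sets

**Theorem 3.4.** *Let $f\in\mathcal L$ be totally scrambling and coercive, with $\|\nabla^2f\|\le L$. For every $\eta\in(0,1/L)$ the following hold.*

1. *$T$ is a diffeomorphism preserving $\Omega$, and $f$ decreases strictly to $0$ along every orbit in $\Omega$.*
2. *There is a smooth map $\Phi:\Omega\to\mathbb R^N$, of rank $d$ everywhere, whose fibers are exactly the orbits. Its components have the form considered in [16],*
$$\Phi_i(x)=\sum_{n\in\mathbb Z}p_i(T^nx)\big(f(T^{n-1}x)-f(T^nx)\big),\qquad p_i\in C_c^\infty(\Omega).$$
3. *A pair $x,y\in\Omega$ is scrambled if and only if $\Phi(x)\ne\Phi(y)$. In that case $\limsup|T^nx-T^ny|=\operatorname{diam}K$.*
4. *The maximal scrambled subsets of $\Omega$ are exactly the fundamental sets. Every point of $\Omega$ has a scrambled open neighborhood.*

*Proof.* For each $y$, the map $x\mapsto y+\eta\nabla f(x)$ is a contraction, so $T$ is bijective. Its derivative is invertible and it fixes $K$ pointwise. Moreover
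$$f(Tx)\le f(x)-\tfrac\eta2|\nabla f(x)|^2. \tag{1}$$
Each set $\{c_1\le f\le c_2\}$ with $c_1>0$ is compact and has no critical points. By (1), orbits spend a uniformly bounded number of steps in it. Hence, on $\Omega$, we have $f(T^nx)\to0$ and $f(T^{-n}x)\to\infty$. This proves (i), the first assertion.

The same bound shows that $T$ generates a free and properly discontinuous action on $\Omega$. Every orbit in $\Omega$ meets the compact set $A=\{f\le1\}\cap T(\{f\ge1\})\subset\Omega$. Thus $\Omega/T$ is a compact smooth $d$-manifold. Let $\Phi$ be the quotient map followed by an embedding in some $\mathbb R^N$.

Take $\xi_0\in C_c^\infty(\Omega)$ nonnegative and positive on $A$, and put $\xi=\xi_0/\sum_n\xi_0\circ T^n$. Then $\sum_n\xi\circ T^n=1$, so the weights $p_i=\xi\,\Phi_i/(f\circ T^{-1}-f)$ give the second assertion.

Points of one orbit are asymptotic, because $|T^{n+1}x-T^nx|\to0$. Points of different orbits form a free pair, whose limit set is $\Sigma^2$. This gives the third assertion. The fourth follows from it and from the local injectivity of the quotient map. ∎

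**Remark 3.5.** Proposition 4.2 of [16] says that a globally continuous invariant takes *equal* values on a scrambled pair. Here the invariants take *different* values on every scrambled pair in $\Omega$, although the series defining them are smooth off the single hypersurface $\Sigma$. So continuity on an open dense set of full measure cannot replace global continuity.

**Remark 3.6.** Scrambled sets of positive measure are an effect of discretization. For the gradient flow of the same loss, two points of one trajectory are asymptotic. A measurable scrambled set therefore meets each trajectory at most once, and it is null by Fubini's theorem in flow boxes.

**Remark 3.7.** For coercive $f$ and $\eta<1/L$, all orbits converge if $d=1$, if $f$ is convex, or if $f$ is analytic [1]. In these cases there are no scrambled pairs at all.

## 4 Steering Orbits Near the Minimizers

Two orbits approaching $K$ can differ in their position on $\Sigma$. They can also travel along the same normal ray with interlaced iterates, in which case they differ only in *phase*. We construct small pieces of loss that turn differences of phase into differences of position, and others that steer orbits with distinct positions to prescribed targets.

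One such attempt does not work for all tuples and step sizes. Each attempt must therefore be undone accurately enough for the next one to proceed.

Fix a compact interval $I\subset(0,\infty)$ of step sizes and an integer $r\ge2$. All estimates are uniform in $\eta\in I$. The letter $J$ denotes a nondegenerate compact subinterval of $(0,1)$, and "above" and "below" refer to the coordinate $s$. The lemmas of this section are proved in Appendix A.

### 4.1 Blocks and Passage Maps

**Blocks.** A *block in $J$* is a smooth function $g$ on $\Omega$ with $\partial_sg>0$ that equals $v^+s+\text{const}$ above $J$ and $v^-s+\text{const}$ below $J$. We call $v^\pm$ its *slopes*. Its *size* is the supremum over $\{0<s\le1\}$ of the norms of its derivatives of orders $1,\dots,r$.

**Readings.** Let $(x_n)$ be an indexed orbit of $T_{g,\eta}$. While it moves in a region of constant slope $v$, the pair
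$$(u,\phi)=\Big(u(x_n),\ n+\frac{s(x_n)}{\eta v}-\frac12\log v\Big)\in\Sigma\times\mathbb R \tag{2}$$
does not depend on $n$. We call it the *reading* of the orbit, and we call $\phi$ the *phase*.

If the size of $g$ is small, (1) holds near $\Sigma\times J$, so every orbit arriving from above eventually passes below $J$. The *passage map* sends the entrance reading to the exit reading. It depends on $\eta$ and commutes with $\phi\mapsto\phi+1$. We compare such maps in the distance $|u-u'|+|\phi-\phi'|$, uniformly over all readings and all $\eta\in I$. A *delay* is a map
$$R_\Lambda(u,\phi)=(u,\phi+\Lambda/\eta),\qquad\Lambda\in\mathbb R.$$

**Stacking.** Blocks in disjoint intervals, with matching slopes across each gap, glue to a single block after adding constants. Its size is at most the largest of their sizes. We always fix the intervals first and then take the sizes so small that steps are much shorter than the gaps and than the distances to $0$ and $1$. An orbit then cannot cross a gap upwards, and the passage map of the stack is the composition of the passage maps.

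The following blocks, called *connectors*, allow us to match slopes.

**Lemma 4.1 (Connectors).** *For every $J$ there are $C,v_*>0$ with the following property. Let $v^\pm\in(0,v_*]$ and $\bar v=\max(v^+,v^-)$. For every sufficiently large $\Lambda$ there is a block $\theta(s)$ in $J$, with slopes $v^\pm$, with $\theta'\le\bar v$ and of size at most $C\bar v$, whose passage map is $(u,H_\eta(\phi))$, where*
$$|H_\eta(\phi)-\phi-\Lambda/\eta|\le C\bar v,\qquad \tfrac12\le H_\eta'\le2.$$

Note that connectors preserve $u$ exactly, and that $C$ does not depend on the ratio of the slopes or on $\Lambda$.

**Definition 4.2.** A *model* is a family of maps
$$G(u,\phi)=\big(P(u),\ \phi+\beta(u)/\eta+\gamma(u)\big)$$
with $P,\beta,\gamma$ smooth and independent of $\eta$. It is *realizable in $J$* if, for every $\varepsilon>0$, some block in $J$ of size at most $\varepsilon$ has passage map within $\varepsilon$ of $R_\Lambda\circ G$ for some $\Lambda$. We call this last distance the *error*.

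We use two rules.

- **(R1)** A model that is a uniform limit of models realizable in $J$ is realizable in $J$.
- **(R2)** If $G_1,G_2$ are realizable in disjoint intervals $J_1,J_2\subset J$, with $J_1$ above $J_2$, then $G_2\circ G_1$ is realizable in $J$.

The first is immediate. For the second, insert a connector in the gap, and note that models are Lipschitz and commute with delays.

### 4.2 Controlling the Phase

**Lemma 4.3 (Lags).** *For every $\beta\in C^\infty(\Sigma)$, the model $(u,\phi+\beta(u)/\eta)$ is realizable in every $J$.*

Next let $J'\subset\operatorname{int}J$, and let $g$ be a block in $J'$, of any size, with both slopes equal to $1$. Put $X=-\nabla g$. Given $\beta\in C^\infty(\Sigma)$, let $b$ be the solution of
$$Xb=-1\ \text{ on }\Omega,\qquad b=s+\beta(u)\ \text{ above }J'.$$
Let $y_u(t)$ be the trajectory of $X$ that arrives along the normal ray of $u$, with time normalized by $b(y_u(t))=-t$. It leaves along the ray of a point $P(u)$, and $P$ is a diffeomorphism of $\Sigma$. Define
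$$\gamma(u)=\frac12\int\nabla^2b\,[X,X]\,(y_u(t))\,dt. \tag{3}$$
The integrand vanishes outside $\Sigma\times J'$, where $b$ is affine along normal rays.

**Lemma 4.4 (Slow motion).** *The model $(P(u),\phi+\gamma(u))$ is realized in $J$ by blocks $g_\lambda$, $\lambda\to0$, of size and error $O(\lambda)$. There are real numbers $n_*=n_*(\lambda,\eta)$ such that the orbit of $g_\lambda$ with entrance reading $(u,\phi)$ satisfies*
$$x_n=y_u\big(\eta\lambda(n-\phi-n_*)\big)+O(\lambda) \tag{4}$$
*for every $n$ for which the point of $y_u$ on the right lies in $\Sigma\times J'$.*

The term $\gamma$ is a discretization error that does not tend to zero with $\lambda$. No lag cancels it for all $\eta$ at once, but the next lemma does.

**Lemma 4.5 (Shears).** *For every $\gamma\in C^\infty(\Sigma)$, the model $(u,\phi+\gamma(u))$ is realizable in every $J$.*

Fix $k\ge1$, a target $\mathbf a=(a_1,\dots,a_k)\in\Sigma^k$ and $\rho>0$. We say that $k$ orbits $(x^l_n)$ with a common step size *visit the target in $J$* if there is a time $n$ such that
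$$s(x_n^l)\in J\quad\text{and}\quad|u(x_n^l)-a_l|<\rho\qquad\text{for all }l.$$

**Lemma 4.6 (Excursions).** *Let $Z\subset\Sigma^k$ be a compact set of tuples with distinct entries, and let $D,\varepsilon>0$. In every $J$ there is a block of size at most $\varepsilon$ such that:*

1. *its passage map is within $\varepsilon$ of a delay;*
2. *for every $\eta\in I$, any $k$ orbits whose entrance readings satisfy $(u_l)_l\in Z$ and $|\phi_l-\phi_{l'}|\le D$ visit the target in $J$.*

### 4.3 Turning Phase into Position

For $B\in C_c^\infty(\Sigma\times\mathbb R)$ and $\sigma\in(0,1)$ put
$$E_{B,\sigma}(u,\phi,\eta)=-\eta\sum_{n\in\mathbb Z}\operatorname{grad}_\sigma B\big(u,\eta(\phi+n)\big)\in T_u\Sigma\subset\mathbb R^d,$$
where the gradient is taken in the first variable. This function is smooth, and it is $1$-periodic in $\phi$. Constants in $O_v(\cdot)$ may depend on $v$, while those in $O(\cdot)$ may not.

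**Lemma 4.7 (Kicks).** *Let $\sigma\in\operatorname{int}J$. Let $v\in\{e^{-2},e^{-4},\dots\}$ be small, and let $\kappa>0$ be small depending on $v$. Then*
$$g=vs+\kappa B\big(u,(s-\sigma)/v\big)$$
*is a block in $J$ of size $O(v)$. The orbit with entrance reading $(u,\phi+\sigma/(\eta v))$ exits at position*
$$u+\kappa E_{B,\sigma}(u,\phi,\eta)+O(\kappa v)+O_v(\kappa^2),$$
*and its phase changes by $O_v(\kappa)$.*

**Lemma 4.8 (General position).** *Given $\delta>0$ and $\sigma_1,\dots,\sigma_m\in(0,1)$, there are $B_1,\dots,B_m$ and $\alpha>0$ with the following property. Write $E_i=E_{B_i,\sigma_i}$ and*
$$\Delta_j=\sum_{i\le j}\big[E_i(u,\phi+ic,\eta)-E_i(u,\phi'+ic,\eta)\big].$$
*Whenever $u\in\Sigma$, $c\in\mathbb R$, $\eta\in I$ and $\operatorname{dist}(\phi-\phi',\mathbb Z)\ge\delta$, any $d+5$ distinct indices include two, $j$ and $j'$, with $|\Delta_j-\Delta_{j'}|\ge\alpha$.*

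Call $k$ readings *$(\delta,D)$-separated* if, for all $l\ne l'$,
$$\max\big(|u_l-u_{l'}|,\ \operatorname{dist}(\phi_l-\phi_{l'},\mathbb Z)\big)\ge\delta,\qquad|\phi_l-\phi_{l'}|\le D.$$

**Proposition 4.9.** *For all $\delta,D>0$ and every $J$, there are blocks in $J$ of arbitrarily small size such that, for every $\eta\in I$, any $k$ orbits with $(\delta,D)$-separated entrance readings visit the target in $J$.*

*Proof.* Let $m=(d+4)\binom k2+1$ and fix $4m$ disjoint subintervals of $J$. From top to bottom they will carry $m$ stages. Each stage consists of a connector, a kick, a second connector and an excursion. We make our choices in the following order.

1. Choose $\sigma_j$ inside the $j$-th kick interval, and take $B_j$ and $\alpha$ from Lemma 4.8.
2. Choose a small $v$ as in Lemma 4.7. Then choose $\kappa\le v$ so small that the terms $O_v(\kappa)$ and $O_v(\kappa^2)$ in that lemma are at most $v$ and $\kappa v$. This fixes the kicks.
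3. Take the excursions from Lemma 4.6, with $\varepsilon=\kappa^2$, with $D+1$ in place of $D$, and with
$$Z=\{(u_l):|u_l-u_{l'}|\ge\alpha\kappa/4\text{ for }l\ne l'\}.$$
4. Fix the second connector of each stage. Then take $\Lambda$ large, and choose the first connectors so that the delays of all the blocks above the $j$-th kick add up to $j\Lambda+\sigma_j/v$. This is possible because Lemma 4.1 provides every sufficiently large delay. The top slope is taken to be $v$.

All slopes are at most $v$, and the stack has size $O(v)$.

Put $c=\Lambda/\eta$ and follow an orbit with entrance reading $(u,\phi)$. Each block changes its position by $O(\kappa)$ and, apart from the delay, changes its phase by $O(v)$. So it enters the $i$-th kick at position $u+O(\kappa)$ and with phase $\phi+ic+\sigma_i/(\eta v)+O(v)$. Connectors do not change the position, and excursions change it by at most $\kappa^2$. By Lemma 4.7, the orbit therefore enters the $j$-th excursion at position
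$$u^{(j)}=u+\kappa\sum_{i\le j}E_i(u,\phi+ic,\eta)+O(\kappa v). \tag{5}$$
The implied constants do not depend on $v$, $\kappa$ or $\Lambda$.

Now take $k$ orbits with $(\delta,D)$-separated readings. Call $j$ *bad* for the pair $l\neq l'$ if $|u_l^{(j)}-u_{l'}^{(j)}|<\alpha\kappa/4$. If the pair has a bad index, then $|u_l-u_{l'}|=O(\kappa)<\delta$, and so $\operatorname{dist}(\phi_l-\phi_{l'},\mathbb Z)\ge\delta$. In this case (5) gives, for all $j$,
$$u_l^{(j)}-u_{l'}^{(j)}=u_l-u_{l'}+\kappa\Delta_j+O(\kappa v),$$
with $\Delta_j$ evaluated at $(u_l,\phi_l,\phi_{l'},c,\eta)$. Any two bad indices thus satisfy
$$|\Delta_j-\Delta_{j'}|<\alpha/2+O(v)<\alpha.$$
By Lemma 4.8, each pair has at most $d+4$ bad indices.

By the choice of $m$, some $j$ is bad for no pair. The orbits enter the $j$-th excursion with positions in $Z$ and with phases differing by at most $D+1$. Hence they visit the target. ∎

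## 5 Genericity of Total Scrambling

*Proof of Theorem 3.2.* The proof has four steps.

**1. Freeness is an open condition on $(f,\eta,x^1,\dots,x^k)$.** Given $f$ and a compact interval of step sizes, choose $s_1\in(0,\frac12)$ such that
$$\eta\|\nabla^2f\|<1/100\quad\text{on the convex set }\{s\le2s_1\}. \tag{6}$$
This persists under small changes of $f$ and $\eta$. On this set $T$ is injective and $\eta|\nabla f|\le s/100$, so a step changes $s$ by at most one percent. Let
$$N_f=\{x:0<f(x)<\min\nolimits_{\{s=s_1\}}f\}\subset\{0<s<s_1\}.$$
Inequality (1) holds on $N_f$. Hence $N_f$ is forward invariant and its orbits tend to $K$. An arbitrary orbit therefore stays in $\Omega$ and tends to $K$ if and only if it meets $N_f$.

Given a free tuple, choose $n_0$ with $y^l=T^{n_0}x^l\in N_f$ for all $l$. Then choose $j_0$ with $f(T^{j_0}y^l)<f(y^{l'})$ for all $l,l'$. Both conditions are open. When they hold, injectivity and monotonicity on $N_f$ show that the forward orbits are pairwise disjoint if and only if $T^jy^l\ne y^{l'}$ for all $l\ne l'$ and $0\le j<j_0$. This condition is open too.

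**2. Reduction to a density statement.** Let $Q=I\times O$, where $I\subset(0,\infty)$ is a compact interval with rational endpoints and $O$ is a product of $k$ closed balls with rational centers and radii. Let $\mathcal U_Q$ be the set of $f\in\mathcal L(f_0,U)$ for which every tuple of $O$ is free at every $\eta\in I$.

For $\mathbf a\in\Sigma^k$ and $\rho>0$, let $\mathcal V_{Q,\mathbf a,\rho}$ be the set of $f\in\mathcal U_Q$ such that, for each point of $Q$, there is an $n\geq 0$ with $|T^nx^l-a_l|<2\rho$ for all $l$. Both sets are open, by Step 1 and the compactness of $Q$. We will show that $\mathcal V_{Q,\mathbf a,\rho}$ is dense in $\mathcal U_Q$.

Granting this, each set $\mathcal U_Q\setminus\mathcal V_{Q,\mathbf a,\rho}$ is nowhere dense. Take their union over all $k$, all $Q$, all rational $\rho$, and all $\mathbf a$ in a countable dense set. Let $f$ lie outside this meager set. By Step 1, any free tuple, together with its step size, lies in some $Q$ with $f\in\mathcal U_Q$. So the closure of its orbit contains $\Sigma^k$. The orbit is disjoint from $\Sigma^k$ and tends to it, so its limit set is exactly $\Sigma^k$. Thus $f$ is totally scrambling.

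**3. Creating a band of constant slope.** Let $f\in\mathcal U_Q$, and fix a neighborhood of $f$ in $\mathcal U_Q$ on which (6) holds for all $\eta\in I$. Choose $r\ge2$ so that it contains all members of $\mathcal L(f_0,U)$ that are sufficiently $C^r$-close to $f$.

By compactness and forward invariance, there is a single $n_0$ with $T^{n_0}x^l\in N_f$ throughout $Q$. Take $\tau<\rho$ so small that $3\tau<s_1$, that $\{s\le3\tau\}\subset U$, and that all iterates from $Q$ up to time $n_0$ have $s>3\tau$.

Let $\omega$ be smooth and nondecreasing, zero exactly on $(-\infty,1]$, and equal to $1$ on $[2,\infty)$. Let $e$ be smooth and zero outside $(0,3\tau)$, with $e'>0$ on $(0,2\tau]$ and $e(s)=s$ on $[\tau/2,2\tau]$. Put
$$f_1=\omega(s/\tau)f+v_0\,e(s).$$
Since all derivatives of $f$ vanish on $K$, we have $\omega(s/\tau)f\to f$ in $C^r$ as $\tau\to0$. This function has positive $s$-derivative for $s>\tau$. So if we take first $\tau$ and then $v_0>0$ small, $f_1$ belongs to $\mathcal L(f_0,U)$ and is as $C^r$-close to $f$ as we wish. In particular, $f_1\in\mathcal U_Q$.

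The orbits of $f_1$ from $Q$ agree with those of $f$ up to time $n_0$, when they lie in $N_{f_1}$. From then on $s$ changes by at most one percent per step and tends to $0$. Each orbit therefore crosses the band $\tau/2<s<\tau$, on which $f_1=v_0s$. It crosses only once, since $f_1$ depends only on $s$ for $s\le\tau$.

The reading (2) in this band depends continuously on the point of $Q$, because it can be evaluated at a locally constant time. If two readings had equal positions and phases differing by an integer, the two orbits would meet, contradicting freeness. By compactness, the readings are $(\delta,D)$-separated throughout $Q$ for some $\delta,D>0$.

**4. Inserting a block.** Fix three disjoint subintervals of $[0.6\tau,0.9\tau]$, depending only on $\tau$. From top to bottom, place in them:

- a connector with upper slope $v_0$;
- a block of size at most $v_0$ given by Proposition 4.9 for $(\delta/2,2D)$;
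- a connector with lower slope $v_0$.

Normalize the stack $g$ to equal $v_0s$ above $0.9\tau$. Since $0<\partial_sg\le v_0$, we have $0\le g-v_0s\le v_0$, and $g=v_0s+c_0$ below $0.6\tau$ with $0\le c_0\le v_0$. Define
$$f_2=\begin{cases}f_1,&s\ge\tau,\\ g,&\tau/2\le s\le\tau,\\ f_1+c_0\,\omega(4s/\tau),&s\le\tau/2.\end{cases}$$
Then $f_2\in\mathcal L(f_0,U)$ and $\|f_2-f_1\|_{C^r}\le Cv_0$, with $C$ independent of $v_0$. For small $v_0$, the loss $f_2$ lies in the chosen neighborhood of $f$.

The orbits of $f_2$ from $Q$ reach the stack with the readings found in Step 3. The first connector preserves positions and satisfies $\frac12\le H_\eta'\le2$ and $H_\eta(\phi+1)=H_\eta(\phi)+1$. The readings after it are therefore $(\delta/2,2D)$-separated. By Proposition 4.9, there is a time $n$ with $|T^nx^l-a_l|<\rho+\tau<2\rho$ for all $l$. Hence $f_2\in\mathcal V_{Q,\mathbf a,\rho}$. ∎

## 6 Conclusion

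A scrambled set of small-step gradient descent on a coercive loss meets each orbit at most once. We have shown that this bound is attained, by a single loss at all step sizes below $1/L$. Monotone descent, the absence of spurious critical points, and a complete family of smooth constants of motion off the critical set do not improve it.

Our losses are flat along their minimizers, genericity is meant in the Baire sense within $\mathcal L$, and we give no bound on the time that orbits need to separate. The proof also uses that gradient descent on a function of $s$ moves exactly along normal rays. Whether the theorem holds for multiplicative weights, or for manifold gradient descent with a general retraction, remains open.

## A Missing Proofs of Section 4

### Proof of Lemma 4.1

Fix a smooth partition of unity $\omega^++\omega^0+\omega^-=1$ on $\mathbb R$, with $\omega^+=1$ above $J$, $\omega^-=1$ below $J$, and $\omega^0=1$ on some subinterval of $J$. For $0<z\le\bar v$ put
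$$\theta'=w=v^+\omega^++z\omega^0+v^-\omega^-.$$
Then $0<w\le\bar v$ and the size is $O(\bar v)$. Since $w$ is positive on $\mathbb R$, we have $w'^2\le2\|w''\|_\infty w=O(\bar vw)$. Gradient descent fixes $u$ and acts on $s$ by $S(s)=s-\eta w(s)$, which is increasing if $v_*$ is small.

Define
$$A(s)=\frac1\eta\int_0^s\frac{dy}{w(y)}-\frac12\log w(s).$$
For $0\le t\le1$, Taylor's theorem gives $w(s-t\eta w(s))/w(s)=1-t\eta w'(s)+O(\bar vw(s))$. Therefore
$$A(s)-A(S(s))=\int_0^1\frac{w(s)\,dt}{w(s-t\eta w(s))}+\frac12\log\frac{w(S(s))}{w(s)}=1+O(\bar vw(s)),$$
because the terms $\pm\eta w'/2$ cancel. The step lengths $\eta w(s_n)$ add up to at most $1$ during the passage. So $n+A(s_n)$ changes by $O(\bar v)$ in total.

Below $J$, this quantity is the exit phase. Above $J$, it is the entrance phase plus $\Lambda(z)/\eta$, where
$$\Lambda(z)=\int_0^1\frac{dy}{w(y)}-\frac1{v^+}.$$
The function $\Lambda(z)$ is continuous and tends to $\infty$ as $z\to0$, so it takes all large values.

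Finally, $H_\eta'=(v^+/v^-)\prod_n(1-\eta w'(s_n))$. For two phases with $|\phi-\phi'|\le1$, the intervals between the corresponding iterates $s_n$ and $s_n'$ have disjoint interiors, since $S$ is increasing. Hence, for small $v_*$,
$$|\log H_\eta'(\phi)-\log H_\eta'(\phi')|\le2\eta\int|w''|\le\log2.$$
The mean of $H_\eta'$ over a period is $1$, so $\frac12\le H_\eta'\le2$. ∎

### Proof of Lemma 4.3

Choose a nonconstant smooth $w=\theta'>0$ equal to $1$ outside $J$. Choose $\chi\in C_c^\infty(\operatorname{int}J)$ with $\int\chi'/w^2=-1$, which is possible because $\int\chi'/w^2=2\int\chi w'/w^3$. For small $\lambda>0$,
$$g=\lambda\theta(s)+\lambda^2\chi(s)\beta(u)$$
is a block of size $O(\lambda)$ with slopes $\lambda$. Since $\nabla\beta\perp\nu$, one step of gradient descent is
$$u\mapsto u+O(\lambda^2),\qquad s\mapsto s-\eta(\lambda w+\lambda^2\chi'\beta)+O(\lambda^4).$$
Put
$$A(u,s)=\frac1{\eta\lambda}\int_0^s\frac{dy}w-\frac12\log(\lambda w(s))-\frac{\beta(u)}\eta\int_0^s\frac{\chi'}{w^2}\,dy.$$
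Up to $O(\lambda^2)$, one step decreases the three terms respectively by
$$1+\frac{\lambda\chi'\beta}w+\frac{\eta\lambda w'}2,\qquad-\frac{\eta\lambda w'}2,\qquad-\frac{\lambda\chi'\beta}w.$$
These add up to $1$. The passage takes $O(1/\lambda)$ steps, so both $u$ and $n+A(x_n)$ change by $O(\lambda)$.

Below $J$, the quantity $n+A$ is the exit phase. Above $J$, it equals $\phi+\beta(u)/\eta+\Lambda/\eta$, where $\Lambda=\lambda^{-1}\int_J(1/w-1)$. Letting $\lambda\to0$ proves the lemma. ∎

### Proof of Lemma 4.4

Below $J'$ we have $b=s+\beta^-(u)$ for some smooth $\beta^-$. Fix two disjoint intervals in $J$ above $J'$ and two below it. Let $g_\lambda$ be the stack of the following blocks:

1. a block realizing the lag $-\beta/\lambda$, with size and error at most $\lambda^2$;
2. a connector;
3. the block $\lambda g$;
4. a connector;
5. a block realizing the lag $\beta^-/\lambda$, with size and error at most $\lambda^2$.

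Its size is $O(\lambda)$. Put $h=\eta\lambda$. An orbit with entrance reading $(u,\phi)$ reaches the third block with reading
$$u_1=u+O(\lambda^2),\qquad\phi_1=\phi-\beta(u)/h+\Lambda_1/\eta+O(\lambda),$$
where $\Lambda_1$ is the delay accumulated so far. Consider
$$F_n=n+b(x_n)/h-\tfrac12\log\lambda.$$
In the gap above $J'$,
$$F_n=\phi_1+\beta(u_1)/h=\phi+\Lambda_1/\eta+O(\lambda). \tag{7}$$

In the third block, gradient descent is Euler's method for $X$ with step $h$. Set $n_*=\Lambda_1/\eta+\frac12\log\lambda$. By (7) and the normalization of $y_u$, formula (4) holds in the gap above $J'$. Euler's method has global error $O(h)$ on bounded time intervals, so (4) holds throughout the passage, which takes $O(1/h)$ steps.

By Taylor's theorem and $Xb=-1$,
$$F_{n+1}-F_n=\tfrac h2\,\nabla^2b\,[X,X](x_n)+O(h^2).$$
Summing, and comparing the Riemann sum with (3), we find that $F_n$ changes by $\gamma(u)+O(\lambda)$ during the passage. So the reading $(u_2,\phi_2)$ below $J'$ satisfies
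$$u_2=P(u)+O(\lambda),\qquad\phi_2+\beta^-(u_2)/h=\phi+\gamma(u)+\Lambda_1/\eta+O(\lambda).$$
The fourth block preserves $u_2$ exactly. The last two blocks therefore add $\beta^-(u_2)/h$ to the phase, up to a delay and an error $O(\lambda)$, and they change the position by at most $\lambda^2$. This gives the stated model. ∎

### Proof of Lemma 4.5

**1. The case $\gamma=\langle d\beta,d\psi\rangle_\sigma$, with $\sigma\in\operatorname{int}J$.** Take $J'\subset\operatorname{int}J$ with $\sigma$ in its interior. Let $w=\theta'>0$ equal $1$ outside $J'$, and let $\chi\in C_c^\infty(\operatorname{int}J')$. For small $\mu>0$, apply Lemma 4.4 to
$$g=\theta(s)+\mu\chi(s)\psi(u),$$
with $\beta/\mu$ in place of $\beta$. Then $b=b_\mu+\mu^{-1}\tilde\beta$, where $Xb_\mu=-1$ and $X\tilde\beta=0$, and where $b_\mu=s$ and $\tilde\beta=\beta$ above $J'$. Both functions depend smoothly on $\mu$, including at $\mu=0$. As $\mu\to0$ we have $P\to\mathrm{id}$.

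The contribution of $b_\mu$ to (3) tends to that of $b_0=\int ds/w$, which is $-\frac12\int(w'/w)\,ds=0$.

For the other contribution, differentiate $X\tilde\beta=0$ along $X$ to get
$$\nabla^2\tilde\beta\,[X,X]=-\nabla\tilde\beta\cdot\nabla\big(\tfrac12|\nabla g|^2\big).$$
We have $\tilde\beta=\beta+O(\mu)$ in $C^1$. The equation $X\tilde\beta=0$ and the formula for $g$ give
$$\partial_s\tilde\beta=-\frac{\mu\chi}w\langle d\beta,d\psi\rangle_s+O(\mu^2),\qquad\tfrac12|\nabla g|^2=\tfrac12w^2+\mu w\chi'\psi+O(\mu^2),$$
the second expansion holding in $C^1$. Hence
$$\nabla^2\tilde\beta\,[X,X]=\mu(\chi w'-w\chi')\langle d\beta,d\psi\rangle_s+O(\mu^2).$$
At $\mu=0$ the time element along a trajectory is $|ds|/w$. After an integration by parts, we see that (3) converges uniformly as $\mu\to0$ to
$$\frac12\int\chi\Big(\frac{w'}w\langle d\beta,d\psi\rangle_s+\partial_s\langle d\beta,d\psi\rangle_s\Big)ds. \tag{8}$$
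By (R1), the shear by (8) is realizable in $J$.

Now take $\chi\ge0$ supported within $1/M$ of $\sigma$, with $\int\chi=2/M$, and take $w$ with $w'/w=M$ on the support of $\chi$. As $M\to\infty$, (8) tends uniformly to $\langle d\beta,d\psi\rangle_\sigma$. A second use of (R1) settles this case.

**2. The general case.** Fix $\sigma\in\operatorname{int}J$, and let $\xi_1,\dots,\xi_d$ be the Euclidean coordinates restricted to $\Sigma$. The function $\sum_i\langle d\xi_i,d\xi_i\rangle_\sigma$ is positive. Let $\tilde\gamma$ be the quotient of $\gamma$ by it. Then
$$\gamma=\sum_{i=1}^d\Big(\langle d(\tilde\gamma\xi_i),d\xi_i\rangle_\sigma-\tfrac12\langle d\tilde\gamma,d(\xi_i^2)\rangle_\sigma\Big).$$
In these $2d$ terms, replace $\sigma$ by $2d$ distinct nearby points, and surround those points by disjoint intervals. By the first case and (R2), the resulting shear is realizable in $J$. Let the points tend to $\sigma$ and apply (R1). ∎

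### Proof of Lemma 4.6

**1. Programs.** Fix $\sigma\in\operatorname{int}J$. A *program* is a finite list $\psi_1,\dots,\psi_q\in C^\infty(\Sigma)$. Its flow $P^t$, $0\le t\le q$, follows $-\operatorname{grad}_\sigma\psi_i$ during the time interval $[i-1,i]$.

The end maps $P^q$ form a group, since reversing a list and changing its signs gives the inverse. The orbits of this group are open, because gradients span each tangent space. As $\Sigma$ is connected, the group is transitive.

Given $(u_l^0)\in Z$, we can thus move $u_1^0$ to $a_1$, then move the current image of $u_2^0$ to $a_2$, and so on, and finally undo everything. This yields a program with $P^q=\mathrm{id}$ and times $t_l\in[0,q]$ such that $P^{t_l}(u_l^0)=a_l$. Choose disjoint compact neighborhoods $W_l$ of the points $u_l^0$ with $|P^{t_l}(u)-a_l|<\rho/2$ on $W_l$.

By compactness, there are $N$ such programs and a number $\varepsilon_0>0$ with the following property. For each tuple in $Z$, one of the $N$ products $\prod_lW_l$ contains all tuples that are entrywise within $\varepsilon_0$ of it. Fix $\varepsilon'>0$ with
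$$3N\varepsilon'<\min(\varepsilon,\varepsilon_0,\rho/4,1/2).$$

**2. Executing one program.** Let $J'\subset\operatorname{int}J$ be an interval close to $\sigma$, and take an interval $J^\circ\subset\operatorname{int}J'$. In the interior of $J^\circ$ choose disjoint intervals $Y_1,\dots,Y_q$, ordered from top to bottom. Choose cutoffs $0\le\chi_i\le1$, with disjoint supports in $J^\circ$, such that $\chi_i=1$ on $Y_i$. Put
$$g=\theta(s)+\sum_i\chi_i(s)\psi_i(u),$$
where $w=\theta'>0$ equals $1$ outside $J'$ and satisfies
$$\int_{Y_i}\frac{ds}w=1,\qquad w\ge M+\max\Big|\sum_i\chi_i'\psi_i\Big|\ \text{ on }J^\circ\setminus\bigcup_iY_i.$$
This is a block with slopes $1$.

Each trajectory of $-\nabla g$ spends time exactly $1$ in each $Y_i$, where $\dot u=-\operatorname{grad}_s\psi_i$. It spends total time at most $1/M$ in the rest of $J^\circ$, where $\dot u$ is bounded in terms of the program alone. Outside $J^\circ$ we have $\dot u=0$. Count time from the top of $J^\circ$. If $J'$ is close enough to $\sigma$ and $M$ is large, Grönwall's inequality gives
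$$|u(t)-P^t(u)|\le\varepsilon'\quad(0\le t\le q),\qquad|P(u)-u|\le\varepsilon'.$$

We apply Lemma 4.4 in a slightly larger interval than $J'$. At the top of $J^\circ$, the function $b$ equals $\beta(u)$ plus a constant that does not depend on $\beta$. Choose $\beta$ so that $b=t_l$ there for $u\in W_l$. For such $u$, the point $y_u(0)$ is the one reached after time $t_l$. It lies in $\Sigma\times J^\circ$, and its position is within $\rho/2+\varepsilon'$ of $a_l$.

Take $k$ orbits entering $g_\lambda$ with $u_l\in W_l$ and $|\phi_l-\phi_{l'}|\le D+1$. At the common time $n=\lfloor\phi_1+n_*\rfloor$, formula (4) gives $x_n^l=y_{u_l}(0)+O(\lambda)$. For small $\lambda$ they therefore visit the target.

Below $g_\lambda$, place a connector and a block realizing the shear by $-\gamma\circ P^{-1}$, which exists by Lemma 4.5. The composed model is $(P(u),\phi)$. We obtain blocks of arbitrarily small size that have the visiting property above and whose passage maps are within $2\varepsilon'$ of a delay.

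**3. Executing all programs.** Carry out Step 2 for the $N$ programs in disjoint intervals near $\sigma$. Join the resulting blocks by connectors of error at most $\varepsilon'$, and take all sizes at most $\varepsilon$. Distances from delays add under composition, so every initial part of this stack has passage map within $3N\varepsilon'$ of a delay. This proves the first assertion.

It also shows that orbits as in the second assertion reach each of the $N$ blocks with positions within $\varepsilon_0$ of their initial ones, and with phases differing by at most $D+1$. For at least one block the positions lie in its product $\prod_lW_l$, and there the orbits visit the target. ∎

### Proof of Lemma 4.7

Write $\tilde B=B(u,(s-\sigma)/v)$. For small $v$ it is supported in $\Sigma\times\operatorname{int}J$. For $\kappa$ small depending on $v$, the function $g$ is then a block of size $O(v)$.

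When $\kappa=0$, the iterates $\bar x_n$ lie on the ray of $u$. Since $\frac12\log v\in\mathbb Z$, formula (2) shows that the numbers $t_n=(s(\bar x_n)-\sigma)/v$ run through consecutive points of $\eta(\phi+\mathbb Z)$. Only $O(1)$ iterates lie in or next to the support of $\tilde B$, and the reading is constant before and after them. For these iterates $x_n=\bar x_n+O_v(\kappa)$, which gives the claim about the phase.

A step along the normal does not change $u$, so
$$u(x_{n+1})-u(x_n)=-\kappa\eta\,Du(\bar x_{n+1})\nabla\tilde B(\bar x_n)+O_v(\kappa^2).$$
The derivative $Du$ annihilates $\nu$, and the tangential part of $\nabla\tilde B$ is bounded independently of $v$. Both $\bar x_n$ and $\bar x_{n+1}$ lie within $O(v)$ of $(u,\sigma)$. Hence
$$Du(\bar x_{n+1})\nabla\tilde B(\bar x_n)=\operatorname{grad}_\sigma B(u,t_n)+O(v).$$
Summing over these iterates proves the lemma. ∎

### Proof of Lemma 4.8

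The vectors $\Delta_j$ depend on $\phi,\phi',c$ only modulo $1$. So the parameters $\pi=(u,\phi,\phi',c,\eta)$ range over a compact subset $\mathcal P$ of the manifold $\Sigma\times(\mathbb R/\mathbb Z)^3\times(0,\infty)$, which has dimension $d+3$.

For each $\pi\in\mathcal P$ and each $i$, the linear map
$$B\mapsto E_{B,\sigma_i}(u,\phi+ic,\eta)-E_{B,\sigma_i}(u,\phi'+ic,\eta)\in T_u\Sigma$$
is onto. To see this, take $B=\psi(u)\chi(t)$, where $\chi$ equals $1$ at $\eta(\phi+ic)$ and vanishes at all other points of the two disjoint progressions $\eta(\phi+ic+\mathbb Z)$ and $\eta(\phi'+ic+\mathbb Z)$. The image of $B$ is $-\eta\operatorname{grad}_{\sigma_i}\psi(u)$, which is arbitrary.

By compactness, there are a finite-dimensional space $V\subset C_c^\infty(\Sigma\times\mathbb R)$ and an open set $\mathcal P'\supset\mathcal P$ such that, for all $\pi\in\mathcal P'$ and all $i$, these maps are onto when restricted to $V$.

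Fix indices $j_0<\dots<j_{d+4}$. For each $\pi\in\mathcal P'$, the linear map
$$V^m\to(T_u\Sigma)^{d+4},\qquad(B_i)_i\mapsto(\Delta_{j_t}-\Delta_{j_{t-1}})_{t=1}^{d+4},$$
is onto, because its components involve disjoint nonempty groups of the $B_i$. The pairs $(\pi,(B_i))$ at which it vanishes thus form a submanifold of $\mathcal P'\times V^m$ of codimension $(d+4)(d-1)>d+3$. The dimension of this submanifold is less than $\dim V^m$, so its projection to $V^m$ has measure zero.

Choose $(B_i)$ outside these finitely many null sets. Then at no point of $\mathcal P$ do $d+5$ of the vectors $\Delta_j$ coincide. By compactness, the diameter of any $d+5$ of them is bounded below by some $\alpha>0$. ∎
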